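# Convergence of the Distributed Randomized Ellipsoid Algorithm: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the main theorem of Chamanbaz, Notarstefano and Bouffanais on their distributed ellipsoid algorithm for uncertain convex feasibility problems. The $n$ nodes have access to subgradients of their own constraints and communicate over a directed graph that is jointly strongly connected over every $L$ consecutive rounds. Ties between ellipsoids of equal volume are resolved by a common rule, a point left implicit in the original work and shown here to be necessary. The proof labels each node according to whether its ellipsoid is larger than, equal to, or smaller than a fixed one, and counts label changes. The count shows that if one node keeps its ellipsoid for $(2n-1)L$ rounds, then all nodes hold that ellipsoid and have verified it. Finite-time convergence for strictly feasible problems and the probabilistic guarantee both follow from this fact.

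## I. INTRODUCTION

In distributed robust optimization, processors must agree on a point satisfying uncertain constraints, each of which is available to one processor only. In [2], deterministic programs are solved by exchanging small sets of constraints. In [3], cutting planes are exchanged instead, and uncertainty is treated through a worst-case oracle. In [4], each node samples its constraint in advance and the sampled problem is solved by proximal minimization. Constraint exchange is combined with sequential random verification in [5] for linear programs and in [6] for mixed-integer programs.

The algorithm studied here was introduced by Chamanbaz, Notarstefano and Bouffanais [1]. It builds on the deep-cut ellipsoid method [7] and its randomized centralized versions [8], [9]. Their main result [1, Theorem 2] has four parts: a bound on the number of cuts, finite-time consensus, a local stopping rule, and a probabilistic guarantee on the output. In [1], consensus and stopping are established separately. The stopping rule rests on a result on time-dependent paths [11], applied once from a node to the rest of the network and once in the opposite direction. The same route is taken in [5] and [6], where the latter constructs the paths by growing a reachable set. The probabilistic guarantee in [1] is derived from cited results on sequential verification.

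In this paper, we prove all four parts, with the original constants, from one pigeonhole argument and two standard estimates. Fix an ellipsoid that some node keeps for a long time, and label every node "above", "equal" or "below". A label changes at most twice, so in some block of $L$ rounds no label changes. In that block the network behaves as a static strongly connected graph, and all labels must agree. This argument needs no time-dependent paths, and it makes a separate consensus proof unnecessary. It also shows that every node has verified the output, a fact that the probabilistic guarantee requires and that [1] asserts without proof. As by-products, the waiting time drops from $2nL+1$ to $(2n-1)L$ rounds and the convergence time gets an explicit bound. The conventions under which we read the algorithm, including the treatment of ties, are listed in Remarks 1 and 2.

The two standard estimates are not ours, and we prove them only to leave nothing to citation. The first is the volume bound for a deep cut [7], [12], which gives the bound on the number of cuts as in [1]. The second is the summation of error probabilities over successive tests, due to Oishi [9] (see also [10, Property 1]), combined across nodes by Boole's inequality as in [1], [4]. What we contribute is the label count and the reduction of consensus to it. We know of no earlier use of this count for the problem, although comparing all values with a threshold is a familiar device, for instance in the zero-one principle for sorting networks [13].

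Section II fixes the setting and Section III describes the algorithm. Section IV contains the main theorem and its proof. Section V gives an example on ties, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

The nodes form the set $\mathcal V=\{1,\dots,n\}$. In round $t=1,2,\dots$, node $u$ transmits to node $v$ if $(u,v)\in\mathcal E(t)$. As in [1], asynchrony is modeled by the variation of $\mathcal E(t)$.

**Assumption 1 (Uniform joint strong connectivity):** For some integer $L\ge1$, the edges of any $L$ consecutive rounds form a strongly connected graph on $\mathcal V$.

Node $i$ knows a function $f_i(\theta,q)$ of the decision $\theta\in\mathbb R^d$ and the uncertainty $q\in\mathbb Q$. We take $d\ge2$, as the update formulas of [1] require. The goal is to find a point of

$$\Theta=\{\theta\in\mathbb R^d:\ f_i(\theta,q)\le0\ \text{ for all } i\in\mathcal V,\ q\in\mathbb Q\}.$$

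The problem is *strictly feasible* if $\Theta$ contains a ball of positive radius.

**Assumption 2 (Convexity):** The sets $\{\theta:f_i(\theta,q)\le0\}$ are convex. Whenever $f_i(c,q)>0$, node $i$ can evaluate a subgradient $g=g_i(c,q)$, that is, a vector satisfying

$$f_i(\theta,q)\ge f_i(c,q)+g^T(\theta-c)\qquad\text{for all }\theta. \tag{1}$$

In [1], the availability of subgradients is part of the definition of the algorithm. The set $\mathbb Q$ carries a probability measure $\mathbb P$, and $f_i$, $g_i$ are taken to be measurable. The local and global violation probabilities are

$$p_i(\theta)=\mathbb P\{q:f_i(\theta,q)>0\},\qquad p(\theta)=\mathbb P\{q:\max_i f_i(\theta,q)>0\}.$$

By Boole's inequality, $p\le\sum_i p_i$.

## III. THE DISTRIBUTED RANDOMIZED ELLIPSOID METHOD

Let $\mathbf E=\{\theta:(\theta-c)^TP^{-1}(\theta-c)\le1\}$ with $P$ positive definite. Suppose that $f_i(c,q)>0$, and let $g=g_i(c,q)$. The *cut* of $\mathbf E$ at $q$ has *depth* $\alpha=f_i(c,q)/\sqrt{g^TPg}>0$. It produces the ellipsoid $\mathbf E_+$ with center and shape matrix

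$$c_+=c-\tau\frac{Pg}{\sqrt{g^TPg}},\qquad P_+=\eta\Big(P-\sigma\frac{Pgg^TP}{g^TPg}\Big),$$

where

$$\tau=\frac{1+d\alpha}{d+1},\qquad \sigma=\frac{2\tau}{1+\alpha},\qquad \eta=\frac{d^2(1-\alpha^2)}{d^2-1}.$$

The cut is *defined* when $g\ne0$ and $\alpha<1$. The next result is classical [7], [12], and so is its proof by combining two quadratic inequalities.

**Theorem 1 (Deep cut):** Let $\Theta\subseteq\mathbf E$. If the problem is strictly feasible, the cut is defined. Whenever it is defined,

$$\Theta\subseteq\mathbf E_+,\qquad \frac{\mathrm{Vol}(\mathbf E_+)}{\mathrm{Vol}(\mathbf E)}\le\exp\Big(-\frac1{2(d+1)}-\alpha\Big). \tag{2}$$

*Proof:* If $g=0$, then $\Theta$ is empty by (1). Otherwise write $\theta=c+Ax$, choosing $A$ so that $AA^T=P$ and $A^Tg=-\sqrt{g^TPg}\,e_1$. Then $\mathbf E$ is the unit ball, and by (1) every point of $\Theta$ has $\alpha\le x_1\le1$. For $\alpha\ge1$ this leaves at most one point, which proves the first claim.

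For $\alpha<1$ we have $0<\sigma<1$ and $\eta(1-\sigma)=(1-\tau)^2$. With $x=(x_1,y)$, the ellipsoid $\mathbf E_+$ is therefore the set where the left side of the identity

$$(x_1-\tau)^2+(1-\sigma)\|y\|^2-(1-\tau)^2=(1-\sigma)(\|x\|^2-1)+\sigma(x_1-\alpha)(x_1-1)$$

is nonpositive. Both terms on the right are nonpositive on $\Theta$, so $\Theta\subseteq\mathbf E_+$. The volume ratio is $(1-\tau)\eta^{(d-1)/2}$. Now (2) follows from $1-\tau=(1-\alpha)(1-\frac1{d+1})\le e^{-\alpha-1/(d+1)}$ and $\eta\le e^{1/(d^2-1)}$. ∎

We order ellipsoids by volume and, at equal volume, lexicographically by $(c,P)$. This total order is written $\preceq$. By (2), $\mathbf E_+\prec\mathbf E$.

---

**Algorithm 1** (the algorithm of [1], at node $i$)

**Input:** $f_i$, levels $\varepsilon_i,\delta_i\in(0,1)$, and an ellipsoid $\mathbf E^i_1\supseteq\Theta$.

**Initialization:** $\ell_i=1$.

**Round $t$:**

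1. *Verification and local update.* Put $\tilde{\mathbf E}^i_t=\mathbf E^i_t$. If $t=1$ or $\mathbf E^i_t\ne\mathbf E^i_{t-1}$, increase $\ell_i$ by one and draw a prescribed number
$$M_{i,\ell_i}\ge\frac{2.3+1.1\ln\ell_i+\ln(1/\delta_i)}{\ln\big(1/(1-\varepsilon_i)\big)} \tag{3}$$
of fresh independent samples from $\mathbb P$. If the center $c$ of $\mathbf E^i_t$ satisfies $f_i(c,q)\le0$ at all of them, the node *accepts* $\mathbf E^i_t$. Otherwise, redefine $\tilde{\mathbf E}^i_t$ as the cut of $\mathbf E^i_t$ at the first violating sample.

2. *Communication.* Let $\mathbf E^i_{t+1}$ be the $\preceq$-least of $\tilde{\mathbf E}^i_t$ and the ellipsoids $\tilde{\mathbf E}^u_t$ with $(u,i)\in\mathcal E(t)$. Once the ellipsoid has been unchanged for $2nL+1$ rounds, return it.

---

**Remark 1 (Ties):** In [1], a node selects the ellipsoid of smallest volume, and the proof treats ellipsoids of equal volume as identical. Every run in which that selection is unambiguous is a run of Algorithm 1. If ties occur and are resolved arbitrarily, the theorem can fail (Section V). Any fixed total order that refines the order by volume would serve in place of ours. Lexicographic rules play a similar role in [2], [6].

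**Remark 2 (Other conventions):** The test $\mathbf E^i_t\ne\mathbf E^i_{t-1}$ compares ellipsoids held at the *start* of consecutive rounds, so a newly cut ellipsoid is verified if it is retained. The pseudocode of [1] uses one symbol for $\mathbf E^i_t$ and $\tilde{\mathbf E}^i_t$, but its analysis presupposes this reading. If an undefined cut is requested, the run ends without output. Finally, we analyze the run in which nodes carry on after returning. Statement (iii) below shows that no ellipsoid changes after the first return, so switching such nodes off has no effect.

## IV. ANALYSIS OF THE ALGORITHM

Let $\Pr$ denote the joint law of all samples. It is written $\mathbb P^M$ in [1]; since the number of samples used is random, we take the infinite product, as in [6]. Let $\Phi$ be the volume of the unit ball of $\mathbb R^d$.

**Theorem 2 (Convergence and properties of the output):** Let Assumptions 1 and 2 hold, and let the nodes run Algorithm 1 with the conventions of Remarks 1 and 2. Put $\varepsilon=\sum_i\varepsilon_i$, $\delta=\sum_i\delta_i$ and $D=(2n-1)L$.

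**(i)** Let $r>0$. Suppose that node $i$ has performed $k_i$ cuts, each of depth at least $\alpha_i^{\min}\ge0$. If $k_i$ exceeds

$$\bar k_i=\frac{2(d+1)\ln\dfrac{\mathrm{Vol}(\mathbf E^i_1)}{\Phi r^d}}{2\alpha_i^{\min}(d+1)+1}, \tag{4}$$

then $\Theta$ contains no ball of radius $r$.

**(ii)** If $\Theta$ contains a ball of radius $r>0$, there are an ellipsoid $\mathbf E_{\rm sol}$ and a finite time $T$ such that $\mathbf E^i_t=\mathbf E_{\rm sol}$ for all $i$ and all $t\ge T$. Hence every node returns $\mathbf E_{\rm sol}$. One can take $T=1+ND$, where $N=n+\sum_j\lfloor\bar k_j\rfloor$ and (4) is evaluated with $\alpha_j^{\min}=0$.

**(iii)** If $\mathbf E^i_t=\dots=\mathbf E^i_{t+D}=\mathbf E$ for some node $i$, then every node has accepted $\mathbf E$ and holds it at all times from $t+D$ on. In particular, this is so when an ellipsoid has been unchanged for $2nL+1$ rounds.

**(iv)** The probability that the algorithm returns an ellipsoid whose center $\theta_{\rm sol}$ has $p(\theta_{\rm sol})>\varepsilon$ is at most $\delta$. For a strictly feasible problem, therefore,

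$$\Pr\{p(\theta_{\rm sol})\le\varepsilon\}\ge1-\delta.$$

*Proof:* The two steps of a round give

$$\mathbf E^v_{s+1}\preceq\tilde{\mathbf E}^u_s\preceq\mathbf E^u_s\qquad\text{if } u=v \text{ or } (u,v)\in\mathcal E(s). \tag{5}$$

We prove the third statement before the second, which follows from it.

*Proof of the first statement.* Every ellipsoid of the run comes from an initial one by cuts, so it contains $\Theta$ by Theorem 1. Suppose that $\Theta$ contains a ball of radius $r$, and that node $i$ has made $k_i$ cuts by the end of round $t$. By (2) and (5),

$$\Phi r^d\le\mathrm{Vol}(\mathbf E^i_{t+1})\le\mathrm{Vol}(\mathbf E^i_1)\exp\Big(-k_i\Big(\frac1{2(d+1)}+\alpha_i^{\min}\Big)\Big).$$

Taking logarithms gives $k_i\le\bar k_i$.

*Proof of the third statement.* Give node $j$ the label $\lambda_j(s)=+1$, $0$ or $-1$ according as $\mathbf E^j_s\succ\mathbf E$, $\mathbf E^j_s=\mathbf E$ or $\mathbf E^j_s\prec\mathbf E$. By (5), labels never increase. Between times $t$ and $t+D$ the label of node $i$ stays $0$, and each other label changes at most twice. There are thus at most $2n-2$ changes, while the $D$ rounds split into $2n-1$ blocks of length $L$. So some block, running from time $s$ to time $s+L$, contains no change.

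In this block, (5) gives $\lambda_v\le\lambda_u$ for every edge $(u,v)$ that occurs. These edges form a strongly connected graph, so all labels equal $\lambda_i=0$. In particular, every node holds $\mathbf E$ at times $s$ and $s+1$.

Consequently no node verifies in round $s+1$, and only copies of $\mathbf E$ are exchanged. By induction, the same is true of all later rounds. Moreover, each node $j$ verified $\mathbf E$ in the first round in which it held it, which is round $s$ at the latest. It must have accepted, because a cut would have forced $\mathbf E^j_{s+1}\prec\mathbf E$.

*Proof of the second statement.* All cuts are defined, by Theorem 1. Only cuts create new ellipsoids, so by (i) at most $N$ ellipsoids ever occur. The nonincreasing sequence $(\mathbf E^1_t)_t$ therefore changes at most $N-1$ times. It is constant over one of the first $N$ blocks of $D$ rounds, and (iii) applies.

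*Proof of the fourth statement.* Call a verification by node $i$ *misleading* if it accepts an ellipsoid whose center $c$ has $p_i(c)>\varepsilon_i$. Consider the verification with counter value $\ell_i=\ell$. Here $\ell\ge2$, since the counter is increased before it is used. Whether this verification takes place, and which center it tests, are determined by earlier samples, whereas its own samples are fresh. Conditioning on the earlier samples and using (3), we see that it is misleading with probability at most

$$(1-\varepsilon_i)^{M_{i,\ell}}\le\delta_i\,e^{-2.3}\,\ell^{-1.1}.$$

Since

$$\sum_{\ell\ge2}\ell^{-1.1}\le2^{-1.1}+\int_2^\infty x^{-1.1}\,dx=10.5\cdot2^{-0.1}<9.8<e^{2.3},$$

the probability that any verification of any node is misleading is at most $\delta$. By (iii), a returned ellipsoid has been accepted by every node. If no verification is misleading, its center thus satisfies $p(\theta_{\rm sol})\le\sum_ip_i(\theta_{\rm sol})\le\varepsilon$. Under strict feasibility, (ii) guarantees that an ellipsoid is returned. ∎

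**Remark 3 (The threshold):** In [1], relation (4) is printed with "$\le$", but it is used in the proof as the equality above. As in the theorem stated there, $k_i$ is the number of local updates performed.

## V. EXAMPLE: THE ROLE OF TIES

Take $d=2$ and two nodes that exchange messages in every round, with

$$f_1(\theta,q)=\|\theta-e_1\|-\tfrac32,\qquad f_2(\theta,q)=\|\theta+e_1\|-\tfrac32.$$

Let each node start from its own feasible disk. The problem is strictly feasible, since $\Theta$ contains the disk of radius $1/2$ about the origin.

Suppose that a node keeps its own ellipsoid when volumes tie. Both nodes then accept their initial disks and never change them. They return different ellipsoids, with centers $\pm e_1$, and each center violates the other node's constraint with probability one. Thus consensus, the stopping rule and the probabilistic guarantee all fail, and some convention on ties is indispensable.

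Under the order $\preceq$, both nodes adopt the disk centered at $-e_1$. Node 1 cuts it with depth $1/3$. The new ellipsoid has center $-e_1/6\in\Theta$, and both nodes accept and return it.

## VI. CONCLUSION

We proved the convergence theorem of [1], with a common rule for ties, without appeal to any external result. The network enters only through a count of changes of a three-valued label. This count validates the stopping rule and shows that every node has verified the output. The volume bound then gives finite-time consensus for strictly feasible problems, and a union bound over the verifications gives the probabilistic guarantee.
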